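# Greedy Link Scheduling with Partial Views of the Fading State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy scheduler GFS of Sridharan and Koksal keeps, at every link, one virtual queue per fading state of the whole network. It stabilizes the interior of $\sigma^*\hat\Lambda$, where $\sigma^*$ is the local pooling factor and $\hat\Lambda$ is the mean-rate region. We ask what remains, in the worst case over fading laws, when each link indexes its queues by the rates of only a set of links that includes itself. We give a stability criterion that depends only on which of these sets contain which others. For distinct sets it is sharp if arbitrarily small adversarial weight errors are allowed. For pairwise incomparable sets, with exact weights and channels constrained only by their long-run frequencies, the guaranteed region for the virtual queues is given by a spectral radius. On a tree with adjacency spectral radius $\rho_G$, the guaranteed fraction of $\hat\Lambda$ then falls from $1$ to exactly $2/(1+\rho_G)$, even if each link misses only one rate. If fading is independent across links and i.i.d. in time, each link's own rate suffices for the full GFS guarantee.

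## I. Introduction

A link scheduler selects a set of non-interfering links in each time slot. MaxWeight scheduling is throughput optimal [2] but hard to compute, which has led to wide interest in Greedy Maximal Scheduling (GMS). For static channels, GMS is governed by local pooling [3] and the local pooling factor (LPF) $\sigma^*$ [4]. Larger, nonconvex stability regions appear in [5], [6].

Less is known under fading. Reddy, Sanghavi and Shakkottai [7] define a fading LPF for a given channel law, and show that adversarial fading can hurt GMS on three links. Joo et al. [8] design a distributed greedy approximation for fading channels. Sridharan and Koksal [1] recover the static LPF by splitting each link's traffic over one virtual queue per network state. As they note, their scheduler GFS needs that state to be known everywhere. The number of queues can also be exponential in the network size.

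In this paper, we let link $l$ index its virtual queues by the rates in a set $K_l$ of links, and leave the greedy selection unchanged. One might expect the guarantee to improve gradually as the sets grow. In the worst case it does not.

- Theorem 1 gives a stability criterion that depends only on the containment order of the sets. For distinct sets, it is sharp under arbitrarily small weight errors.
- Theorem 2 treats exact weights and channels with prescribed long-run frequencies. Pairwise incomparable sets, however large, guarantee the same region as GMS and no more, up to its boundary.
- Theorem 3 shows that $K_l=\{l\}$ keeps the GFS guarantee when fading is independent across links and i.i.d. in time.

As by-products, the conjecture of [1] that GMS inherits the GFS guarantee fails for correlated fading, and holds for independent ON/OFF channels that are i.i.d. in time.

Our stability proofs build on the longest-queue argument of [3], [4] and the quadratic argument of [7]. Our instability proofs keep a set of queues growing together, as in [4], [7]. The new step is to hide from each link which other queues are long, by writing additive secret shares [12] into the rates. The spectral region is familiar from power control [10], and arises for a different protocol, without fading, in [9].

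## II. System Model

The links $\mathcal E$ are the vertices of a conflict graph $G$ with adjacency matrix $A$. Link $l$ has neighbors $\mathcal I_l$. Traffic is single hop and time is slotted.

A *fading law* assigns probabilities $\pi^j$ to finitely many nonnegative rate vectors $c^j$, with means $\bar c_l>0$. A channel process is *admissible* if the frequency of each state $j$ converges to $\pi^j$ almost surely, as in Assumption A1 of [7]. Arrivals are i.i.d. in time, have finite variance, and are independent of the channel. Link $l$ has arrival rate $\lambda_l$ and *load* $a_l=\lambda_l/\bar c_l$. We assume $a_l<1$ throughout. Our instability results fix the loads and then choose the fading law, including its means.

Let $\mathcal C$ be the convex hull of the indicator vectors of independent sets, so that $\hat\Lambda=\{\lambda:a\in\mathcal C\}$. The LPF $\sigma^*$ is the largest $\sigma$ with the following property. For every nonempty $L\subseteq\mathcal E$ and all mixtures $\mu,\nu$ of maximal independent subsets of $L$, some $l\in L$ has $\nu_l\ge\sigma\mu_l$. Trees have $\sigma^*=1$ [3].

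A system with queue vector $q(t)$ is *stable* if $q(t)/t\to0$ almost surely from every initial state. It is *unstable* if, from some initial state, its total backlog grows linearly with probability at least $1/2$.

Let $\rho(a)$ be the spectral radius of $\operatorname{diag}(a)(I+A)$. If $\rho(a)>1$, take a nonnegative Perron eigenvector $s$, with support $U$, and put $b=As$. The eigenvalue equation gives

$$a_lb_l>(1-a_l)s_l>0,\qquad l\in U. \tag{1}$$

### A. Performance of GMS

GMS scans the links in decreasing order of $q_lc_l$ and schedules each link that has no scheduled neighbor. We first show how it fails. We use the following consequence of the strong law.

**Observation.** Let finitely many random walks have the same drift $g>0$ and start at $W_0$. Let finitely many others have drift at most $g/2$ and start at $0$. Fix $\delta>0$ and a constant. If $W_0$ is large, then with probability at least $1/2$, at all times, the ratio of any two walks of the first kind is below $1+\delta$, and each exceeds the constant and all walks of the second kind.

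**Proposition 1.** *If $\rho(a)>1$, then GMS is unstable for some i.i.d. fading process.*

*Proof.* Scale $s$ in (1) to have sum $1/2$. For each $u\in U$, with probability $s_u$, give $u$ the rate $(1+\delta)\gamma_u$, each $k\in\mathcal I_u\cap U$ the rate $\gamma_k$, and all other links rate $0$. Otherwise, give rate $1$ to the links outside $U$ and rate $0$ to those in $U$.

If $u$ is always served in its own state, then for $l\in U$ the process $\gamma_lq_l$ is a random walk with drift

$$\gamma_l^2\,[a_lb_l-(1-a_l)(1+\delta)s_l].$$

By (1), we can choose $\delta$ and the $\gamma_l$ to make all these drifts $1$. On the event in the Observation, $u$ always has the largest weight in its own state. So GMS does serve it, and these queues grow linearly. ∎

## III. A Greedy Scheduler with Partial Views ($K$-GFS)

A *pattern* $K$ assigns a set $K_l\subseteq\mathcal E$ to each link. The *view* of link $l$ is $\omega_l=(c_k)_{k\in K_l}$. The link keeps a virtual queue $v=(l,\omega)$ for each possible view $\omega$, and the queue matching the present view is its *current* queue. The scheduler operates as follows.

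1. Arrivals to $l$ join $(l,\omega)$ with probability $E_\pi[c_l\mathbf 1_{\omega_l=\omega}]/\bar c_l$. Queues for which this is zero are omitted.
2. The weight $w_l$ is $c_l$ times the length of the current queue, or zero if that queue is omitted. Links are selected greedily by weight, with ties broken by a fixed order.
3. A selected link sends up to $c_l$ from its current queue.

Taking every $K_l=\mathcal E$ gives GFS, and taking every $K_l=\emptyset$ gives GMS. A pattern is *proper* if $l\in K_l$ for all $l$. In that case each queue $v$ has a fixed rate $c_v$, a weight $c_vq_v$, and a probability $\pi_v$ of being current. *Weight errors of size $\delta$* multiply the weights in step 2 by arbitrary factors in $[1,1+\delta]$, without changing the service rates.

Stability refers to the virtual queues. In the implementation of [1] with counters and one FIFO queue per link, the real backlog is at most the sum of the counters plus a constant [1, Lemma 3]. Our stability results therefore carry over to it. For instability we show this only in the case described in Remark 1.

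### A. Performance Analysis of $K$-GFS

Let $D_l=\{k:K_k\subseteq K_l\}$. These are the links whose views $l$ can reconstruct.

**Definition 1.** An *obstruction* to $a$ is a random pair $(L,S)$, with $L\subseteq\mathcal E$ nonempty and $S$ a maximal independent subset of $L$, such that

$$P(l\in S\mid L\cap D_l=C)\le a_l$$

for every link $l$ and every value $C\ni l$ of positive probability. It is *strict* if all these inequalities are strict.

An obstruction to $a$ is strict for every $a'>a$. So only boundary points have an obstruction but no strict one.

**Theorem 1.** *Let $K$ be proper.*

*(a) Suppose $a$ has no obstruction. For every fading law there is $\delta>0$ such that $K$-GFS is stable for every admissible channel process, with exact weights or with any weight errors of size $\delta$.*

*(b) Suppose the sets $K_l$ are distinct and $a$ has a strict obstruction. There is an i.i.d. fading process for which, for every $\delta>0$, suitable weight errors of size $\delta$ make $K$-GFS unstable.*

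If every $K_l=\mathcal E$, an obstruction amounts to a set $L$ and a mixture $\nu\le a$ of its maximal independent subsets. Part (a) then gives the theorem of [1], with the larger region of [5]. Our next result needs no weight errors.

**Theorem 2.** *Let the weights be exact.*

*(a) If $\rho(a)<1$, then $K$-GFS is stable for every pattern, every fading law and every admissible channel process.*

*(b) Let $K$ be proper, and let the sets $K_l$, $l\in U$, be pairwise incomparable. If $\rho(a\mathbf 1_U)>1$, there are a fading law and a deterministic admissible channel sequence for which $K$-GFS is unstable.*

**Theorem 3.** *Let the channel process be i.i.d. in time, with independent rates across links. With $K_l=\{l\}$ and exact weights, $K$-GFS is stable whenever $a+\epsilon\mathbf 1\in\sigma^*\mathcal C$ for some $\epsilon>0$.*

If each link has only one nonzero rate, the scheduler in Theorem 3 is GMS. This proves the ON/OFF case of the conjecture stated in the Introduction.

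We prove the stability statements first, and then the two converses.

**Fluid paths.** Let $T_{j,S}(t)$ count the slots with state $j$ and schedule $S$. Scale time and space in the usual way [11]. Almost surely, the scaled processes have subsequential limits $(q,T)$ with $q(0)=0$, and with a Lipschitz constant depending only on the law and $a$. For almost every $t$, the derivative $\dot T(t)$ is a probability law $P$ on pairs (state, schedule), with state marginal $\pi$. With weight errors of size $\delta$, the limits satisfy two conditions.

**(F1)** Almost everywhere on $\{q_v>0\}$, where $v=(l,\omega)$,

$$\dot q_v=E\big[c_l(a_l-\mathbf 1_{l\in S})\mathbf 1_{\omega_l=\omega}\big].$$

**(F2)** $T_{j,S}$ is constant on any interval on which some $l\notin S$ has $w_l>(1+\delta)w_k$ in state $j$ for all $k\in S\cap\mathcal I_l$.

Condition (F1) holds because a large queue uses all the service it is offered. Condition (F2) holds because an unscheduled link has a scheduled neighbor that was scanned before it.

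Call any pair $(q,T)$ with these properties, from any initial state, a *$\delta$-path*. The system is stable if every fluid limit is identically zero.

**Lemma 1.** *For a proper pattern and a $0$-path, put $W=\max_vc_vq_v$. At almost every time with $W>0$, the following holds. Let $\mathcal L$ be the set of maximizing queues, and $L$ the random set of links whose current queues lie in $\mathcal L$. Then $S\cap L$ is a maximal independent subset of $L$, and*

$$\dot W=c_v^2\pi_v\big[a_l-P(l\in S\mid\omega_l=\omega)\big]\quad\text{for all }v=(l,\omega)\in\mathcal L. \tag{2}$$

*Proof.* By (F2), each $l\in L\setminus S$ has a neighbor in $S$ of weight at least $W$, and this neighbor lies in $L$. For $v\in\mathcal L$, the nonnegative function $W-c_vq_v$ vanishes at the given time. Its derivative is therefore zero, and (F1) gives (2). ∎

**Proof of Theorem 1(a).** Suppose $\dot W\ge0$ at a time covered by Lemma 1. By (2), $P(l\in S\mid\omega_l=\omega)\le a_l$ for all $(l,\omega)\in\mathcal L$. The view $\omega_l$ determines $\omega_k$ for each $k\in D_l$, and hence determines $L\cap D_l$. Averaging over views shows that $(L,S\cap L)$, conditioned on $L\ne\emptyset$, is an obstruction. This is excluded, so on every $0$-path $W$ strictly decreases while positive.

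Now suppose that for a sequence $\delta_n\to0$, some $\delta_n$-path starts at zero and leaves it. Rescale each path so that $W$ reaches $1$, and shift the first such time to $0$. By the common Lipschitz bound, a subsequence converges uniformly on some interval $[-\tau,0]$. Conditions (F1) and (F2) pass to the limit, which is thus a $0$-path with $W\le W(0)=1$. This contradicts strict decrease. ∎

**Proof of Theorem 2(a).** Since $\rho(a)<1$, a Neumann series gives $y\ge\mathbf 1$ with $(I+A)\operatorname{diag}(a)\,y=y-\mathbf 1$. Let $V=\frac12\sum_{l,\omega}y_lq_{(l,\omega)}^2$. By (F2), $P$-almost surely each $w_l$ is at most the sum of $w_k$ over $k\in S\cap(\mathcal I_l\cup\{l\})$. Therefore

$$\sum_ly_la_lw_l\le\sum_{k\in S}w_k(y_k-1).$$

By (F1),

$$\dot V=E\sum_ly_lw_l(a_l-\mathbf 1_{l\in S})\le-E\sum_{k\in S}w_k\le0.$$

Every fluid limit is therefore zero. ∎

**Proof of Theorem 3.** Order all virtual queues by weight, using the tie rule. This order is fixed before the channel state is drawn. Refine the counts $T$ by also recording the order. By the martingale strong law, the order and the state are independent under the refined law $P$. In the setting of Lemma 1, only orders that put $\mathcal L$ first have positive probability.

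Let $\bar L$ be the set of links with a queue in $\mathcal L$, and fix such an order. For each $l\in\bar L$, independently draw two objects:

- a queue $v_l$, distributed as the current queue of $l$ given $l\in L$;
- a coin with success probability $P(l\in L)$.

Scan $\bar L$ in the order of the $v_l$. Call a link *free* if no neighbor has yet been selected, and select it if it is free and its coin succeeds. By independence across links, the selected set has the law of $S\cap L$ under this order. Whether $l$ is free does not depend on its own coin. Thus, under this order,

$$P(l\in S\mid l\in L)=P(l\text{ is free}).$$

Extend the selected set to a maximal independent subset of $\bar L$. No member of the extension has a selected neighbor, so every member was free. Averaging over draws and orders gives a mixture $\nu$ of maximal independent subsets of $\bar L$ with

$$P(l\in S\mid l\in L)\ge\nu_l,\qquad l\in\bar L.$$

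On $\bar L$ we have $a+\epsilon\mathbf 1\le\sigma^*\mu$ for another such mixture $\mu$. By the definition of $\sigma^*$, some $l$ has $\nu_l\ge a_l+\epsilon$. At least one queue $(l,\omega)\in\mathcal L$ then has $P(l\in S\mid\omega_l=\omega)\ge a_l+\epsilon$. Equation (2) gives $\dot W\le-\epsilon\min_vc_v^2\pi_v$ whenever $W>0$. ∎

Both converses use the following encoding. Let $K$ be proper, and give each link $l$ of a set $U$ a *label* $z_l\in\mathbb Z_M$. Independently for each $l$, draw shares $(z_{l,k})_{k\in K_l}$ uniformly subject to $\sum_kz_{l,k}=z_l$. Let the rate of link $k$ be an injective function of the shares $(z_{l,k})_l$ that it carries. These rates can be placed in any prescribed interval of positive length.

**Lemma 2.** *For $l\in U$, the view $\omega_l$ determines the labels of $D_l\cap U$. Given all labels, it is uniform over the views consistent with those labels. The number $R_l$ of such views depends only on $M$, $K$ and $U$.*

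*Proof.* If $k\in D_l$, link $l$ sees all shares of $z_k$. Otherwise it misses at least one. A proper subset of the shares is uniform whatever the value of $z_k$. ∎

Below, queues meant to grow together are called *hot* and the others *cold*.

**Proof of Theorem 1(b).** Number the links $1,2,\ldots$ by nondecreasing $|K_l|$. Since the sets are distinct, $D_l\subseteq\{1,\ldots,l\}$. Let $(L,S)$ be the strict obstruction. A *class* is a pair $(l,C)$ with $C\subseteq D_l$. It is hot if $l\in C$ and $P(L\cap D_l=C)>0$. For a hot class,

$$e_{l,C}=E\big[(a_l-\mathbf 1_{l\in S})\mathbf 1_{L\cap D_l=C}\big]>0.$$

*Labels and rates.* Use the encoding with $U=\mathcal E$, giving each class its own block of $n_{l,C}$ labels. For $F\subseteq\mathcal E$, let $\Pi_F$ be the law of the state when each $z_l$ is independently uniform on the block of $(l,F\cap D_l)$. By Lemma 2, under $\Pi_F$ the view $\omega_l$ is uniform on a set $\Omega_{l,C}$, where $C=F\cap D_l$. This set has size $R_lN_{l,C}$, with

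$$N_{l,C}=\prod_{k\in D_l}n_{k,C\cap D_k}.$$

For fixed $l$ these sets are disjoint. A queue is hot if its class is.

Fix a small $\epsilon>0$. For $l=1,2,\ldots$ in turn, choose $\gamma_l$ large, and then integers $n_{l,C}$, so that

$$\frac{\gamma_le_{l,C}}{N_{l,C}}\in[1+2\epsilon^l,\,1+3\epsilon^l]\ \text{ for hot classes},\qquad \frac{\gamma_l}{N_{l,C}}\le\frac1{10}\ \text{ for the others}.$$

Take $M$ large enough to hold all blocks. Choose rates with $c_l^2/(\gamma_lR_l)\in[1,1+\epsilon^l]$. For a queue $v$ in class $(l,C)$, put $\kappa_v=c_v^2/(R_lN_{l,C})$. Then $\kappa_ve_{l,C}\in[1+2\epsilon^l,1+5\epsilon^l]$ if $v$ is hot, and $\kappa_v\le1/5$ if it is cold.

*Equalizing growth.* We build a finite measure $m$ on pairs (state, intended schedule). Initially, draw $(L,S)$ and then draw the state from $\Pi_L$. For hot $v=(l,\omega)$ define

$$g_v=c_v^2\int(a_l-\mathbf 1_{l\in S})\mathbf 1_{\omega_l=\omega}\,dm.$$

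Its initial value is $\kappa_ve_{l,C}$.

To correct $v$, add mass $\xi_v/(R_lN_{l,C})$ with state law $\Pi_C(\,\cdot\mid\omega_l=\omega)$. As intended schedule, use a maximal independent subset of $C$ containing $l$. In these states, the links with hot current queues are exactly those of $C$.

The correction lowers $g_v$ by $(1-a_l)\kappa_v\xi_v$. It affects no other hot queue of a link $k\ge l$. Together, the corrections in one class have a state measure dominated by $(\max\xi_v)\Pi_C$. They therefore change any other $g_{v'}$ by at most $\kappa_{v'}\max\xi_v$.

Correct the links in decreasing order. Implied constants below depend only on $G$, $a$ and the obstruction. Inductively, when link $l$ is reached, earlier corrections have changed its $g_v$ by $O(\epsilon^{l+1})$. For small $\epsilon$ this leaves $g_v-1\in[\epsilon^l,6\epsilon^l]$. A positive $\xi_v=O(\epsilon^l)$ then makes $g_v=1$, and later corrections leave it unchanged.

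The final state measure is dominated by a combination of the $\Pi_F$ of total mass at most $2$. Hence each cold queue has $c_v^2\,m(\omega_l=\omega)\le2/5$.

*Instability.* Let $Z$ be the total mass of $m$, and draw the pairs i.i.d. from $m/Z$. Multiply the weights of the intended links by $1+\delta$.

Under the intended service, hot weights are random walks with drift $1/Z$. Cold weights start at zero and are bounded by their cumulative inflows, which have drift below $1/(2Z)$. On the event in the Observation, the intended links are always scanned first and are fully served. They block all other links with hot current queues. The hot queues therefore follow the intended walks and grow linearly. ∎

**Proof of Theorem 2(b).** Without weight errors, we create the required priorities by timing the channel states.

*Parameters.* Apply (1) to $a\mathbf 1_U$, and shrink $U$ to the support of $s$. Choose $\beta,g>0$ with

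$$a_lb_l-g\ge(1+\beta)(1-a_l)s_l,\qquad l\in U.$$

Put $\theta=\sum_{l\in U}a_lb_l/(1-a_l)$. Scale $s$ and $g$ down by a common factor, and choose an integer $H\ge2$, so that

$$(1-\theta)(1+\beta)>\frac H{H-1}. \tag{3}$$

Use the encoding on $U$ with $M\ge H+8H/g$. Labels $1,\ldots,H$ are hot and the rest are cold. Since $D_l\cap U=\{l\}$, link $l\in U$ has $N_l=HR_l$ hot queues, with $R_l$ for each hot label. All other queues are cold. Choose rates with $\kappa_v:=c_v^2/N_l\in[1,2]$ on $U$, and with $0<c_l^2\le g/2$ outside $U$. For a hot queue $v$ of link $l$, put

$$d_v=\frac{a_lb_l-g/\kappa_v}{1-a_l}\in\Big[(1+\beta)s_l,\ \frac{a_lb_l}{1-a_l}\Big].$$

*The plan.* We use two kinds of state laws. In each, unspecified labels are independent and uniform over the cold labels.

- In a *solo* for $v=(l,\omega)$, link $l$ has the label of $v$, and the shares are conditioned on $\omega_l=\omega$. We plan to serve $v$.
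- In a *contest* $(u,h)$, the neighbors of $u$ in $U$ have label $h$, and $z_u$ is uniform over the other hot labels. We plan to serve $u$.

A round of type $h\in\{1,\ldots,H\}$ has unit length and four consecutive parts:

1. all rates are zero, for the time not used by parts 2–4;
2. each hot $v$ with label $h$ has a solo of length $d_v/N_l$;
3. each $u\in U$ has a contest $(u,h)$ of length $s_u$;
4. each other hot $v$ has a solo of length $\big(d_v-s_lH/(H-1)\big)/N_l$.

The lengths in part 4 are positive by (3). By Lemma 2, part 3 gives a queue with label other than $h$ service time $s_lH/((H-1)N_l)$. So every hot $v$ is served for time $d_v/N_l$ in each round. Parts 2–4 last at most $\theta$.

Let $\pi$ be the state distribution averaged over the $H$ types of round. A hot $v$ is current but blocked for time $b_l/R_l$ in one round out of $H$. Hence $\pi_v=(b_l+d_v)/N_l$, and the inflow to its weight has rate

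$$c_v^2a_l\pi_v=g+\kappa_vd_v. \tag{4}$$

For the cold queues, dominate the solos of link $l$ by $a_lb_l/(1-a_l)$ times the unconditioned law with $z_l$ uniform and hot. Together with the contests, the dominating laws have mass at most $2\theta\le2$. Under each, a cold view of $k\in U$ has probability at most $1/((M-H)R_k)$. Its weight thus has inflow at most $4H/(M-H)\le g/2$. The same bound $g/2$ holds outside $U$, by the choice of rates.

*The channel sequence.* Run rounds $n=n_0,n_0+1,\ldots$, where round $n$ has $n^2$ slots and type $h\equiv n\pmod H$. Within each round, choose the states so that their running counts follow the plan to within a constant. The resulting sequence is deterministic and admissible for $\pi$.

Start the hot weights at $W_0$ and the cold ones at zero. Since arrivals have finite variance, there is a constant $B_0$ such that, with probability at least $1/2$, all cumulative virtual arrivals stay within $B_0t^{3/5}$ of their means for all $t\ge1$. We work on this event.

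Let slot $t$ lie at fraction $\tau$ of round $n$, so that $t\le n^3$. Let $\phi_v(\tau)$ be the service time planned for $v$ so far in this round, on the unit scale. If the plan has been followed, (4) shows that the weight of $v$ is

$$W_0+gt+n^2\kappa_v\big[d_v\tau-N_l\phi_v(\tau)\big]+O(n^{9/5}). \tag{5}$$

The implied constant is independent of $n_0$ and $W_0$. Cold weights are at most $gt/2+O(n^{9/5})$.

During part 3 we have $\tau\ge1-\theta$. For a queue with label $h$, the bracket in (5) is $d_v(\tau-1)\le0$. For every other hot queue it is at least

$$s_l\Big[(1-\theta)(1+\beta)-\frac H{H-1}\Big]>0.$$

So for large $n_0$, link $u$ outweighs its neighbors in $U$ throughout its contest.

Next take $W_0$ large. Since $t$ grows like $n^3/3$, every hot weight then always exceeds $c_v^2$ and all cold weights. In each solo or contest the planned link is therefore scanned first and is fully served. Any other link with a hot current queue is its neighbor and is blocked. By induction the plan is followed forever, and (5) gives linear growth. ∎

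**Remark 1.** Suppose some link of the support $U$ interferes with all the others in $U$, as the center of a star does. In the last proof, that link is scheduled at a positive rate only when planned. By (4), this service is less than its arrival rate. Its real queue therefore diverges in the FIFO implementation as well.

## IV. Examples

The *guaranteed fraction* of a pattern is the supremum of the $\eta<1$ such that $K$-GFS, with exact weights, is stable for all $a\in\eta\mathcal C$, all fading laws and all admissible channel processes. Put

$$\eta^*=1\big/\max_{x\in\mathcal C}\rho(x),$$

and let $\rho_G$ be the spectral radius of $A$.

**Corollary 1.** *Every pattern has guaranteed fraction at least $\eta^*$. Equality holds for GMS and for every proper pattern with pairwise incomparable sets. If $G$ has an edge, then*

$$\frac2{1+\rho_G}\le\eta^*\le\sigma^*,$$

*with equality on the left when $G$ is bipartite.*

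*Proof.* The first two claims follow from Proposition 1 and Theorem 2.

For the left inequality, let $x\in\mathcal C$ have $\alpha=\rho(x)>1$, and put $f_l=x_l/(\alpha-x_l)$. The Perron vector satisfies $s=\operatorname{diag}(f)As$. On each edge $x_k+x_l\le1$, so with $p=x_l(1-x_l)\le1/4$,

$$f_kf_l\le\frac p{\alpha^2-\alpha+p}\le\frac1{(2\alpha-1)^2}.$$

The matrix $\operatorname{diag}(f)A$ has the same spectrum as $(\sqrt{f_kf_l}\,A_{kl})_{k,l}$. Hence $1\le\rho_G/(2\alpha-1)$, that is, $\alpha\le(1+\rho_G)/2$. This bound also holds when $\alpha\le1$, since $\rho_G\ge1$. For bipartite $G$ it is attained at $x=\frac12\mathbf 1$.

For the right inequality, take $\sigma>\sigma^*$. There are mixtures with $\nu<\sigma\mu$ on some $L$. Maximality gives $(I+A)\nu\ge\mathbf 1$ on $L$. Thus $\operatorname{diag}(\sigma\mu)(I+A)\nu\ge\nu$, and $\rho(\sigma\mu)\ge1$. ∎

In particular, on a path of three links GMS guarantees exactly $2/(1+\sqrt2)\approx0.83$ of $\hat\Lambda$, although $\sigma^*=1$.

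**Missing one rate.** On a tree, let $K_l=\mathcal E\setminus\{\psi(l)\}$, where $\psi$ is a permutation without fixed points. These sets are incomparable, so the guaranteed fraction is exactly $2/(1+\rho_G)$. Revealing the one missing rate to each link raises it to $1$.

**Bounded radius.** Attach $\Delta\ge2$ paths of $r+1$ links to a central link, and let $K_l$ be the ball of radius $r$ around $l$. The center and its neighbors have incomparable sets and induce a star with spectral radius $\sqrt\Delta$. By Theorem 2(b), the guaranteed fraction is at most $2/(1+\sqrt\Delta)$, for every $r$.

**Bounded size.** Take any proper pattern with $|K_l|\le B$ on the complete $\Delta$-ary tree of depth $B$, where $\Delta\ge B$. Some internal link $l$ has no child $k$ with $K_k\supseteq K_l$. Otherwise, descending from the root would produce a set containing $B+1$ links.

Since $D_k\subseteq K_k$, each $D_k$ has at most $B$ members. Discard the at most $B-1$ children in $D_l$. Repeatedly choose a remaining child $k$ with largest set and discard $D_k$. This yields at least $\lfloor\Delta/B\rfloor$ children whose sets are incomparable with each other and with $K_l$. The guaranteed fraction is therefore at most $2/(1+\sqrt{\lfloor\Delta/B\rfloor})$. So no rule with bounded observation sets guarantees a positive fraction on all trees. By Remark 1, this bound and the previous one also hold for the FIFO implementation.

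**Nested views.** Suppose a proper pattern has a numbering of the links in which $K_l\subseteq K_k$ whenever $l<k$ interfere. Given an obstruction, let $l$ be the first link with $P(l\in L)>0$. Conditioned on $l\in L$, the set $S$ contains $l$ or a later neighbor. Each such link $k$ lies in $S$ with conditional probability at most $a_k$, because $l\in D_k$. By Theorem 1(a), the system is therefore stable if

$$a_l+\sum_{k\in\mathcal I_l,\ k>l}a_k<1\quad\text{for all }l.$$

This is the static priority condition of [6]. For a perfect elimination order of a chordal graph, it covers the whole interior of $\hat\Lambda$. On a rooted tree it suffices for each link to observe its own subtree. A leaf then needs only its own rate, and the guarantee is higher than when every link observes all rates but one as above, provided $\rho_G>1$.

**Independent links.** The network simulated in [1] has four independent links with four rates each. GFS keeps $256$ virtual queues per link. For fading that is i.i.d. in time, Theorem 3 gives the same guarantee with four queues per link and no exchange of channel states.

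## V. Conclusion

We studied GFS when each link sees only part of the fading state. Against arbitrary correlated fading, the guarantee depends on how the views are nested, and incomparable views do no better than GMS. For fading that is independent across links and i.i.d. in time, a link's own rate is enough.

Our converses use either arbitrarily small weight errors or a nonstationary channel sequence. We have not determined the guaranteed region for exact weights with correlated fading that is i.i.d. in time. We also leave open whether Theorem 1(b) holds when some of the sets coincide.

## References

[1] A. Sridharan and C. E. Koksal, "A greedy link scheduler for wireless networks with fading channels," arXiv:1203.2024, 2012.

[2] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, vol. 37, 1992.

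[3] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Adv. Appl. Probab.*, vol. 38, 2006.

[4] C. Joo, X. Lin, and N. B. Shroff, "Understanding the capacity region of the greedy maximal scheduling algorithm in multihop wireless networks," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[5] B. Li, C. Boyaci, and Y. Xia, "Performance guarantee under longest-queue-first schedule in wireless networks," arXiv:1107.3199, 2011.

[6] Q. Li and R. Negi, "Greedy maximal scheduling in wireless networks," arXiv:1007.4840, 2010.

[7] A. A. Reddy, S. Sanghavi, and S. Shakkottai, "On the effect of channel fading on greedy scheduling," arXiv:1203.1997, 2012.

[8] C. Joo, X. Lin, J. Ryu, and N. B. Shroff, "Distributed greedy approximation to maximum weighted independent set for scheduling with fading channels," in *Proc. ACM MobiHoc*, 2013.

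[9] S. Shneer and A. Stolyar, "Stability conditions for a decentralised medium access algorithm: Single- and multi-hop networks," arXiv:1810.08711, 2018.

[10] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Veh. Technol.*, vol. 41, 1992.

[11] J. G. Dai and B. Prabhakar, "The throughput of data switches with and without speedup," in *Proc. IEEE INFOCOM*, 2000.

[12] E. D. Karnin, J. W. Greene, and M. E. Hellman, "On secret sharing systems," *IEEE Trans. Inf. Theory*, vol. 29, 1983.
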